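# Approximate fixed points under condition (E) characterize asymptotic-$c_0$ spaces among separable weak Banach–Saks spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for mappings satisfying condition (E), $\mathfrak h(Tx,Ty)\le \mu\,dist(x,Tx)+\|x-y\|$, usually assume that a fixed point exists. We ask what a small constant $\mu$ guarantees for self-mappings of closed bounded convex sets. Let $X$ be a separable Banach space which has the weak Banach–Saks property or contains $\ell_1$. We prove that there is $\mu>0$ for which all such mappings with compact convex values have approximate fixed points if and only if $X$ is asymptotic-$c_0$. Otherwise there are continuous single valued counterexamples for every $\mu>0$, in the given norm. Browder's fixed point theorem does not extend to condition (E) in any infinite-dimensional uniformly convex space, but its conclusion holds for small $\mu$ in a renorming of Tsirelson's original space. The hypothesis on $X$ cannot be omitted: a subspace of the Figiel–Johnson space has the approximate fixed point property in question without being asymptotic-$c_0$, and loses it under a renorming.

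*Keywords:* Condition (E), set-valued mapping, minimal displacement, asymptotic-$c_0$ space, Tsirelson space.

*2020 MSC:* 47H10, 47H04, 46B06.

## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed, bounded and convex. We write $KC(C)$ for the family of nonempty compact convex subsets of $C$, and $\mathfrak h$ for the Hausdorff metric. The residual and the minimal displacement of a set-valued mapping $T$ on $C$ are
$$r(x)=dist(x,Tx),\qquad \delta(T)=\inf_{x\in C}r(x).$$
We say that $T$ has approximate fixed points if $\delta(T)=0$.

**Definition 1.1.** For $\mu>0$, the mapping $T$ satisfies condition $(E_\mu)$ if
$$\mathfrak h(Tx,Ty)\le\mu\,r(x)+\|x-y\|,\qquad x,y\in C.$$

The case $\mu=0$ is that of nonexpansive mappings. These have approximate fixed points in every Banach space. In uniformly convex spaces they have fixed points, by the theorem of Browder [5], Göhde and Kirk (see [10]) and its extension to compact values by Lim [14]. A recent preprint [18] announces the single valued theorem for all reflexive spaces.

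García-Falset, Llorens-Fuster and Suzuki [9] introduced condition (E) in the weaker form $\|x-Ty\|\le\mu'\|x-Tx\|+\|x-y\|$. They obtained fixed points from it when an approximate fixed point sequence is given. Definition 1.1 is the form used by Vahidi [20], who attributes it to Abkar and Eslamian [1]. Vahidi studied an extragradient-viscosity algorithm for finitely many such mappings and an equilibrium problem in a Hilbert space, assuming that a common solution exists.

It is natural to ask whether these existence assumptions are needed. For large $\mu$ they are. Indeed, any self-mapping with $\delta(T)>0$ satisfies $(E_\mu)$ with $\mu=\operatorname{diam}C/\delta(T)$, and Lin and Sternfeld [15] constructed Lipschitz mappings with $\delta(T)>0$ on every noncompact $C$. The question is whether the classical theory survives a small relative error.

**Definition 1.2.** The space $X$ is said to

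(i) have the *(E)-approximate fixed point property*, or *(E)-AFPP*, if there is $\mu>0$ such that $\delta(T)=0$ for every $C\subset X$ as above and every $T:C\to KC(C)$ satisfying $(E_\mu)$;

(ii) be *(E)-deficient* if for every $\mu>0$ there are such a set $C$ and a continuous single valued $T:C\to C$ satisfying $(E_\mu)$ with $\delta(T)>0$.

Here we show that a separable space which has the weak Banach–Saks property or contains $\ell_1$ has the (E)-AFPP if it is asymptotic-$c_0$, and is (E)-deficient otherwise. No renorming, smoothness or rotundity is involved. On this class, therefore, a property defined by a norm-dependent inequality is an isomorphic invariant. We also show that this invariance fails in general.

Asymptotic-$c_0$ spaces come from the theory of Maurey, Milman and Tomczak-Jaegermann [16]. Baudier, Lancien, Motakis and Schlumprecht [3] characterized them among separable reflexive spaces by means of Hamming-type metrics. Like them, we rely on a theorem of Freeman, Odell, Sari and Zheng [8]. Our existence proof uses compact approximation in the spirit of Darbo [6]. Our counterexamples run the Lin–Sternfeld mapping at many scales, so that its displacements accumulate faster than its errors. The main difficulty is to control the errors in an arbitrary norm.

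## 2. Preliminaries

We denote by $B_Y$ the closed unit ball of $Y$, by $(e_n)$ the unit vectors of $c_{00}$, by $P_F$ the coordinate projection onto $F\subset\mathbb N$, and by $1_F$ the indicator of $F$. A polytope is the convex hull of a finite set. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and abbreviate $\lim_{n_1,\mathcal U}\cdots\lim_{n_l,\mathcal U}$ by $\operatorname{Lim}$.

**Definition 2.1.** Put $V_0(v)=\|v\|$ and
$$V_l(v)=\inf_Y\sup_{u\in B_Y}V_{l-1}(v+u),$$
where $Y$ ranges over the closed subspaces of finite codimension. The space $X$ is *asymptotic-$c_0$* if $a(X):=\sup_lV_l(0)<\infty$.

This is the game formulation of the notion in [16]. Each $V_l$ is 1-Lipschitz. Examples are $c_0$ and Tsirelson's original space [19], which is reflexive.

**Lemma 2.2** ([15]). *Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping with positive minimal displacement.*

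**Lemma 2.3** ([8]). *Let $X$ be separable, not contain $\ell_1$, and not be asymptotic-$c_0$. Then there are normalized weakly null sequences $(x^i_n)_n$, $i\in\mathbb N$, with*
$$\sup_N\ \operatorname{Lim}\|x^1_{n_1}+\dots+x^N_{n_N}\|=\infty. \tag{2.1}$$

In the terminology of [8], some asymptotic model generated by a normalized weakly null array is not equivalent to the basis of $c_0$. Such models are suppression unconditional [11], which gives (2.1).

We call a normalized weakly null sequence *thin* if $p^{-1}\operatorname{Lim}\|x_{n_1}+\dots+x_{n_p}\|\to0$ as $p\to\infty$. The weak Banach–Saks property means that every weakly null sequence has a subsequence whose arithmetic means converge in norm.

**Lemma 2.4** ([4, 17]).

(i) *A normalized weakly null sequence has a subsequence generating the spreading model given by $\operatorname{Lim}\|\sum a_jx_{n_j}\|$. This model is suppression unconditional. It is equivalent to the basis of $\ell_1$ exactly when the sequence is not thin.*

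(ii) *$X$ has the weak Banach–Saks property exactly when all its normalized weakly null sequences are thin.*

(iii) *If a normalized weakly null sequence is not thin, there are a subsequence $(f_n)$ and $c>0$ such that $c\sum_{n\in F}|z_n|\le\|\sum_n z_nf_n\|$ whenever $z\in c_{00}$ and $\#F\le\min F$.*

We need three approximation lemmas.

**Lemma 2.5.** *If $T:C\to KC(C)$ satisfies $(E_\mu)$ and $\eta>0$, there is a continuous $S:C\to C$ such that $dist(Sx,Tx)\le\mu r(x)+\eta$. Consequently,*
$$r(x)\le\|x-Sx\|+\mu r(x)+\eta,\qquad dist(Sx,Ty)\le\|x-y\|+2\mu r(x)+\eta. \tag{2.2}$$

*Proof.* Take a locally finite partition of unity $(\psi_\alpha)$ subordinate to balls of radius $\eta$ with centres $x_\alpha\in C$. Choose $y_\alpha\in Tx_\alpha$ and put $Sx=\sum\psi_\alpha(x)y_\alpha$. If $\psi_\alpha(x)>0$, then $dist(y_\alpha,Tx)\le\mu r(x)+\eta$. The convexity of $Tx$ completes the proof. □

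**Lemma 2.6.** *Let $K\subset X$ be compact, let $Y$ be a closed subspace of finite codimension, and let $\eta>0$. There is a continuous mapping $\pi$ of $C$ into a polytope in $C$ such that*
$$\|\pi y-k\|\le\|y-k\|+\eta,\qquad dist(\pi y-y,Y)\le\eta\qquad(y\in C,\ k\in K).$$

*Proof.* Consider the continuous pseudometric
$$\varrho(y,y')=dist(y-y',Y)+\max_{k\in K}\big|\|y-k\|-\|y'-k\|\big|.$$
It is totally bounded on $C$, by the Arzelà–Ascoli theorem. Cover $C$ by open $\varrho$-balls of radius $\eta$ with centres $y_1,\dots,y_l\in C$. Let $\pi y$ be the convex combination of the $y_i$ with weights proportional to $(\eta-\varrho(y,y_i))^+$. Both estimates follow by convexity. □

**Lemma 2.7.** *Let $\Omega$ be a convex set, $U:\Omega\to\Omega$ a mapping, and $J$ a linear mapping into $X$ with $J(\Omega)$ bounded. Put $R(x)=\|Jx-JUx\|$. Suppose that $0<\mu\le1/4$, $\inf R>0$, and*
$$\|JUx-JUy\|\le\|Jx-Jy\|+\mu R(x),\qquad x,y\in\Omega.$$
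*Then $\overline{J(\Omega)}$ has a continuous self-mapping $T$ satisfying $(E_{6\mu})$ with $\delta(T)>0$.*

*Proof.* Take a locally finite partition of unity $(\psi_\alpha)$ on $\overline{J(\Omega)}$ subordinate to balls of radius $\frac\mu4\inf R$ with centres $Jx_\alpha$. Put $Tp=\sum\psi_\alpha(p)JUx_\alpha$. If $\psi_\alpha(p)>0$, then for every $q$,
$$\|JUx_\alpha-Tq\|\le\|p-q\|+\tfrac32\mu R(x_\alpha).$$
Using this also with $q=p$, we get $\|Tp-Tq\|\le\|p-q\|+3\mu R(x_\alpha)$ and $\|p-Tp\|\ge(1-\frac74\mu)R(x_\alpha)\ge R(x_\alpha)/2$. □

Most of our counterexamples will first be built in $c_{00}$. A norm $\nu$ on $c_{00}$ is *suppressive* if $\nu(P_Fz)\le\nu(z)$ for all $F$ and $z$. By convexity, multiplying coordinates by numbers in $[0,1]$ does not increase such a norm. We put $\nu_k(z)=\max_{\#F\le k}\nu(P_Fz)$.

A *support functional* of $z\ne0$ is a sequence $\phi$, acting by $\phi(w)=\sum\phi_nw_n$, such that $\phi\le\nu$, $\phi(z)=\nu(z)$ and $\operatorname{supp}\phi\subset\operatorname{supp}z$. For a suppressive norm such functionals exist, and they satisfy $\phi_nz_n\ge0$.

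Given $N$, the *colour* $i(n)\in\{1,\dots,N\}$ of $n$ is its residue modulo $N$. A *transversal* is a set with exactly one element of each colour.

**Definition 2.8.** Let $\nu$ be a suppressive norm.

(i) $X$ *realizes* $\nu$ if for all $k\in\mathbb N$ and $\eta>0$ there is a linear $J:c_{00}\to X$ such that
$$\nu_k(z)\le\|Jz\|+\eta\|z\|_1\ \text{ for all }z,\qquad \|Jz\|\le\nu(z)+\eta\|z\|_1\ \text{ if }\#\operatorname{supp}z\le k. \tag{2.3}$$

(ii) $\nu$ is *$N$-flat* if $\nu(e_n)\le2$ for all $n$, and for each $M\ge1$ there is $\beta\in(0,\frac12]$ with the following property. Whenever $\phi$ is a support functional of $z$ and $\|\phi\|_1\le M$,
$$|z_n|\le\beta\|z\|_\infty\quad\Longrightarrow\quad|\phi_n|\le2/N.$$

Suppose that $X$ realizes $\nu$, and let $y_1,y_2,\dots$ be nonzero vectors with successive supports, with bounded support sizes and bounded coefficients. Then $X$ also realizes the suppressive norm $z\mapsto\nu(\sum z_ny_n)$, as one sees by composing with $J$. We call this operation *blocking*.

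The next lemma is a variant of known results on weakly null arrays and partial unconditionality; see [2, Lemmas 3.3 and 3.4] and [17].

**Lemma 2.9.** *Let $(x^i_n)_n$, $1\le i\le N$, be normalized weakly null sequences. Then*
$$\nu\Big(\sum_{j\le l}z_je_j\Big)=\operatorname{Lim}\Big\|\sum_{j\le l}z_jx^{i(j)}_{n_j}\Big\|$$
*is a suppressive norm realized by $X$. It depends only on the ordered list of the colours and values of the nonzero coordinates.*

*Proof.* Clearly $\nu$ is a seminorm with the last property, and $\nu(e_n)=1$. Fix $k$ and $\eta$, and put $\eta'=\eta/(2k+2)$. A *pattern* consists of a length $l\le k$, colours $i_1,\dots,i_l$, and a vector $b$ from a fixed finite $\eta/4$-net of the unit sphere of $\ell_1^l$.

For a pattern and an increasing tuple $s=(n_1,\dots,n_l)$, let $c_s$ be the norm of $\sum b_jx^{i_j}_{n_j}$, and let $\psi_s\in B_{X^*}$ norm this vector. For shorter tuples put $c_s=\lim_{n,\mathcal U}c_{s,n}$ and $\psi_s=w^*\text{-}\lim_{n,\mathcal U}\psi_{s,n}$.

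Choose $m_1<m_2<\cdots$ inductively, writing $f_q=x^{i(q)}_{m_q}$. For every pattern and every tuple $s$ from $\{m_1,\dots,m_{q-1}\}$ we require
$$|\psi_s(f_q)|\le\eta',\qquad|c_{s,m_q}-c_s|\le\eta',\qquad|(\psi_{s,m_q}-\psi_s)(f_n)|\le\eta'\quad(n<q),$$
whenever these expressions are defined. Each of these finitely many conditions holds for all $m_q$ in a member of $\mathcal U$. Put $Je_q=f_q$.

Let $z$ have support $F$, with $\#F\le k$ and $\|z\|_1=1$. Take a pattern approximating $z$, and $s=(m_q)_{q\in F}$. Telescoping gives $|c_s-c_\emptyset|\le k\eta'$ and $|\psi_s(f_n)|\le(k+1)\eta'$ for $n\notin F$. Hence
$$\|Jz\|\le\nu(z)+\eta,\qquad\psi_s(Jz)\ge\nu(z)-\eta,\qquad|\psi_s(f_n)|\le\eta\quad(n\notin F).$$
By homogeneity, (2.3) follows. Letting $\eta\to0$ with $k$ large shows that $\nu(P_Fz)\le\nu(z)$ for all $F$ and $z$. In particular $\nu\ge\|\cdot\|_\infty$, so $\nu$ is a norm. □

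## 3. The characterization and its proof

Our main result is the following.

**Theorem 3.1.** *Let $X$ be a separable real Banach space.*

(i) *If $X$ is asymptotic-$c_0$, then it has the (E)-AFPP.*

(ii) *If $X$ is not asymptotic-$c_0$, and it has the weak Banach–Saks property or contains $\ell_1$, then it is (E)-deficient in its given norm.*

(iii) *If $X$ is not asymptotic-$c_0$, then it is (E)-deficient in some equivalent norm.*

The proof rests on four propositions, none of which needs separability.

**Proposition 3.2.** *If $X$ is asymptotic-$c_0$ and $T:C\to KC(C)$ satisfies $(E_\mu)$ with $\mu<1/(32a(X)+1)$, then $\delta(T)=0$.*

*Proof.* Fix $N\in\mathbb N$ and $\eta\in(0,1)$, and take $S$ from Lemma 2.5. Put $D=\operatorname{diam}C$ and $t_j=2^{j-N}$ for $0\le j\le N$. Choose $M\ge2$ with $(1-t_0)^{M-1}D\le\eta$.

We construct polytopes $\{z_0\}=K_0\subset K_1\subset\dots\subset K_{NM}\subset C$, and write $d_n=dist(\cdot,K_n)$. Given $K_n$, take a finite $\eta$-net $G$ of $K_n$, and let $K_{n+1}$ contain a finite $\eta$-net of the compact set $\bigcup_{k\in G}Tk$. By (2.2),
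$$d_{n+1}(Sx)\le d_n(x)+2\mu r(x)+3\eta,\qquad x\in C. \tag{3.1}$$

Just before choosing $K_{jM}$, $1\le j\le N$, we make two further choices. First, we take a closed subspace $Y_j\subset Y_{j-1}$ of finite codimension, where $Y_0=X$, such that
$$V_{l-1}(v+u)\le V_l(v)+\eta \tag{3.2}$$
for $1\le l\le N$, $u\in B_{Y_j}$, and $v\in\operatorname{span}K_{jM-1}$ with $\|v\|\le N$. To obtain it, intersect suitable subspaces for the points of a finite $\eta/3$-net of these $v$. Second, we take $\pi_j$ from Lemma 2.6 for $K_{jM-1}$, $Y_j$ and $\eta^2$. We require that $K_{jM}\supset\pi_j(C)$.

By Brouwer's theorem there is $x\in K_{NM}$ such that
$$x=t_0z_0+\sum_{j=1}^N(t_j-t_{j-1})z_j,\qquad\text{where } y=Sx,\quad z_j=\pi_jy.$$
Put $\varepsilon=2\mu r(x)+4\eta$. Let $(j-1)M\le n<jM$. Then $d_n(z_i)=0$ for $i<j$, and $d_n(z_i)\le d_n(y)+\eta$ for $i\ge j$. The convexity of $d_n$ and (3.1) give
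$$d_{n+1}(y)\le(1-t_{j-1})d_n(y)+\varepsilon.$$
After $M-1$ steps we have $d_{jM-1}(y)\le\eta+2\varepsilon/t_j$. Therefore
$$\|y-z_j\|\le2d_{jM-1}(y)+\eta\le5\varepsilon/t_j.$$

Set $z_{N+1}=y$ and $u_j=(t_j-t_0)(z_{j+1}-z_j)/(8\varepsilon)$. Then $\|u_j\|\le1$ and
$$y-x=t_0(y-z_0)+8\varepsilon\sum_{j=1}^Nu_j.$$
Also $dist(u_j,Y_j)\le2\eta^2/(8\varepsilon)\le\eta/16$, so $dist(u_j,B_{Y_j})\le\eta$. Moreover $u_i\in\operatorname{span}K_{jM-1}$ whenever $i\le j-2$. Applying (3.2) successively along the odd indices, and then along the even indices, we find that each of the two corresponding sums of the $u_j$ has norm at most $a(X)+2N\eta$. Thus, by (2.2),
$$r(x)\le2^{-N}D+16\,(2\mu r(x)+4\eta)(a(X)+2N\eta)+\mu r(x)+\eta.$$
Since $\delta(T)\le r(x)\le D$, letting $\eta\to0$ yields $\big(1-(32a(X)+1)\mu\big)\delta(T)\le2^{-N}D$. Now let $N\to\infty$. □

In the next proof the errors are controlled by the Hellinger affinity, a device familiar from Kakutani's work on product measures [13].

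**Proposition 3.3.** *Every Banach space containing an isomorphic copy of $\ell_1$ is (E)-deficient.*

*Proof.* By Lemma 2.2, the set of probability vectors in $\ell_1$ has an $L$-Lipschitz self-mapping $g$ with $\|g(p)-p\|_1\ge\gamma>0$. Fix $N>1/\gamma$ and put
$$\rho_i=(4N)^{-i},\qquad t=\rho_N/2,\qquad\theta_i=t/\rho_i\qquad(1\le i\le N).$$
Then $\sum\theta_i\le1$.

Let $\Omega$ be the set of probability measures on $\mathbb N^N$. Denote by $x_i$ the marginal of $x$ on the first $i$ coordinates, and give signed measures the norm $\|x\|_*=\sum_{i=1}^N\rho_i\|x_i\|_1$. This space embeds linearly and isometrically in $\ell_1$, and $\Omega$ has diameter at most 2.

For $s\in\mathbb N^{i-1}$, let $x^s$ be the conditional law of the $i$th coordinate given $s$, chosen arbitrarily if $x_{i-1}(s)=0$. Let $G_ix\in\Omega$ give mass $x_{i-1}(s)g(x^s)_c$ to the point $(s,c,1,\dots,1)$. Define
$$Ux=x+\sum_{i=1}^N\theta_i(G_ix-x)\in\Omega,\qquad\tilde x_i=(1-\theta_i)x_i+\theta_i(G_ix)_i.$$
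Since $(G_jx)_i=x_i$ for $j>i$, we have
$$\rho_i\|(Ux)_i-\tilde x_i\|_1\le2\rho_i\sum_{j<i}\theta_j\le t/N. \tag{3.3}$$
As $\rho_i\|\tilde x_i-x_i\|_1\ge\gamma t$, it follows that $\|Ux-x\|_*\ge(N\gamma-1)t$.

For probability vectors $p,q$ and numbers $a,b\ge0$,
$$\|ag(p)-bg(q)\|_1\le|a-b|+L\min(a,b)\|p-q\|_1\le\|ap-bq\|_1+L\sqrt{ab}\,\|p-q\|_1.$$
Hence, for $x,y\in\Omega$,
$$\|\tilde x_i-\tilde y_i\|_1\le\|x_i-y_i\|_1+L\theta_i\sigma_i,\qquad\sigma_i=\sum_{s\in\mathbb N^{i-1}}\sqrt{x_{i-1}(s)y_{i-1}(s)}\,\|x^s-y^s\|_1.$$
Put $H_i=\sum_{s\in\mathbb N^i}\sqrt{x_i(s)y_i(s)}\in[0,1]$. The Cauchy–Schwarz inequality gives $\|p-q\|_1^2\le8(1-\sum_c\sqrt{p_cq_c})$, and then $\sigma_i^2\le8(H_{i-1}-H_i)$. Thus $\sum\sigma_i\le\sqrt{8N}$. Together with (3.3), this shows that
$$\|Ux-Uy\|_*\le\|x-y\|_*+(2+L\sqrt{8N})t.$$

By James's theorem [12], $X$ contains almost isometric copies of $\ell_1$. So there is a linear $J$ into $X$ with $(1-t/2)\|x\|_*\le\|Jx\|\le\|x\|_*$. For large $N$, Lemma 2.7 applies with
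$$\mu=\frac{2(3+L\sqrt{8N})}{N\gamma-1},$$
and this number tends to 0. □

The next construction makes essential use of the fact that the error in $(E_\mu)$ is relative. A pair of points violating the condition must have a support functional of bounded $\ell_1$-norm, and flatness makes such a functional small on the finer scales.

**Proposition 3.4.** *Suppose that for every $A>0$ there are $N$ and an $N$-flat suppressive norm $\nu$, realized by $X$, such that $\nu(1_F)\ge A$ for every transversal $F$. Then $X$ is (E)-deficient.*

*Proof.* Let $\Delta=\{u\in c_{00}:u\ge0,\ \|u\|_1\le1\}$. Lemma 2.2 gives a Lipschitz self-mapping $g_0$ of the closure of $\Delta$ in $c_0$, with $\|g_0(u)-u\|_\infty\ge3\gamma>0$. Put $g=(g_0-\gamma)^+$, coordinatewise, and $m=\lceil1/\gamma\rceil$. Then $g:\Delta\to\Delta$ and, for some $L$,
$$\#\operatorname{supp}g(u)\le m,\qquad\|g(u)-u\|_\infty\ge2\gamma,\qquad\|g(u)-g(v)\|_1\le L\|u-v\|_\infty.$$

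Fix $0<\mu\le1/8$. Take $N$ and $\nu$ for $A=16(L+1)/(\gamma\mu)$, and take $\beta$ from Definition 2.8 for
$$M=4mN+8N/(\gamma\mu).$$
Put $\rho_i=\beta^i$, $t=\rho_N/(2L+2)$ and $\tau=\gamma t$, and fix an integer $k\ge2/\tau+2mN$.

Write $x^i=(x_i,x_{i+N},\dots)$ for the part of $x$ of colour $i$. Let $\Omega=\{x:x^i\in\rho_i\Delta,\ 1\le i\le N\}$, which is a convex subset of $\Delta$. Define $U:\Omega\to\Omega$ by
$$(Ux)^i=(1-t/\rho_i)\xi^i+t\,g(\xi^i/\rho_i),\qquad\xi=(x-\tau)^+.$$
Each $Ux$ has at most $k/2$ nonzero coordinates.

For every colour, $\|(Ux-x)^i\|_\infty\ge2\gamma t-\tau=\tau$. So $|Ux-x|\ge\tau$ on some transversal. Splitting this transversal according to the sign of $Ux-x$, we get
$$\nu_k(x-Ux)\ge\tau A/2=8(L+1)t/\mu. \tag{3.4}$$

Next, we show that
$$\nu(Ux-Uy)\le\nu_k(x-y)+\mu\,\nu_k(x-Ux),\qquad x,y\in\Omega. \tag{3.5}$$
Suppose that this fails for some $x,y$. Put $\zeta=(y-\tau)^+$, $z=\xi-\zeta$ and $w=Ux-Uy\ne0$. Then
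$$w^i=(1-t/\rho_i)z^i+th^i,\qquad h^i=g(\xi^i/\rho_i)-g(\zeta^i/\rho_i).$$
Let $\Gamma\subset\mathbb N$ be the set of coordinates occupied by these $2N$ values of $g$, so that $\#\Gamma\le2mN$. Let $\phi$ be a support functional of $w$, and note that $|\phi_n|\le2$. The set $F=\{n:\phi_nz_n>0\}$ has at most $k$ elements and contains $\operatorname{supp}\phi\setminus\Gamma$.

Put $\omega_n=|\min(x_n,\tau)-\min(y_n,\tau)|$. For $n\in F$, the numbers $x_n-y_n$, $z_n$ and $\phi_n$ have the same sign, and $\max(x_n,y_n)>\tau$. Hence
$$|x_n-y_n|=|z_n|+\omega_n,\qquad\tau\le\min(x_n,\tau)+\omega_n\qquad(n\in F). \tag{3.6}$$
Set $\Pi=\sum_{n\in F}|\phi_n|\omega_n$ and $\Sigma=\sum_n|\phi_nh_n|$, so that $\Sigma\le4N$. Then
$$\nu(w)=\phi(w)\le\sum_{n\in F}|\phi_nz_n|+t\Sigma=\phi(P_F(x-y))-\Pi+t\Sigma.$$
The failure of (3.5) therefore implies
$$\Pi+\mu\,\nu_k(x-Ux)<t\Sigma\le4Nt. \tag{3.7}$$

Outside $\Gamma$ we have $(x-Ux)_n\ge\min(x_n,\tau)\ge0$. Using (3.6), and splitting $F\setminus\Gamma$ according to the sign of $\phi_n$, we obtain
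$$\tau\sum_{n\in F\setminus\Gamma}|\phi_n|\le2\nu_k(x-Ux)+\Pi\le8Nt/\mu.$$
Consequently $\|\phi\|_1\le M$, and flatness applies to $\phi$.

Put $b=\|w\|_\infty$. The choice of $t$ gives $\|w^i\|_\infty\ge\frac12\|z^i\|_\infty$, so $\|h^i\|_1\le\min(2,\,2Lb/\rho_i)$. We estimate $\Sigma$ by dividing the colours into three groups.

- The colours with $\rho_i>b$ contribute at most $\sum_{\rho_i>b}4Lb/\rho_i\le8L$.
- At most one colour satisfies $\beta b<\rho_i\le b$, and it contributes at most 4.
- If $\rho_i\le\beta b$, then $|w_n|\le\beta b$, and hence $|\phi_n|\le2/N$, for all $n$ of colour $i$. These colours contribute at most 4 in total.

Thus $\Sigma\le8(L+1)$, and (3.7) contradicts (3.4). This proves (3.5).

Finally, take $J$ as in (2.3). By (3.4) and (3.5), $\|Jx-JUx\|\ge\tau A/2-2\eta$ and
$$\|JUx-JUy\|\le\|Jx-Jy\|+\mu\|Jx-JUx\|+6\eta.$$
For small $\eta$, Lemma 2.7 applies with $2\mu$ in place of $\mu$. Since $\mu$ was arbitrary, $X$ is (E)-deficient. □

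It remains to find flat norms without changing the norm of $X$. We do this by surrounding each vector with many small copies of all the others.

**Proposition 3.5.** *If $X$ contains thin sequences $(x^i_n)_n$, $i\in\mathbb N$, satisfying (2.1), then $X$ is (E)-deficient.*

*Proof.* We verify the hypothesis of Proposition 3.4. Given $A$, choose $N$ such that the norm $\nu$ of Lemma 2.9 satisfies $\nu(e_1+\dots+e_N)\ge A^2$. A *copy* of $v\in c_{00}$ will mean a translate of $v$ by a multiple of $N$. By thinness and the triangle inequality, successive copies $v_1,v_2,\dots$ of any fixed vector satisfy
$$\nu(v_1+\dots+v_p)/p\to0. \tag{3.8}$$

*Step 1. We may assume that $\nu(1_F)\ge A$ for all transversals $F$.* Otherwise, take a transversal $F$ with $c=\nu(1_F)<A$, and block $\nu$ by successive copies of $1_F/c$. From any $N$ of these copies we can select coordinates of colours $1,\dots,N$ in increasing order. So their sum has norm at least $A^2/c\ge A$. The blocked norm is again suppressive and realized by $X$, its unit vectors have norm one, and it satisfies (3.8) and the last assertion of Lemma 2.9. We replace $\nu$ by this norm.

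*Step 2. A second blocking.* Let $v=e_1+\dots+e_N-e_{N+1}-\dots-e_{2N}$. By (3.8), choose $p\ge1$ such that the mean of $p+1$ successive copies of $v$ has norm at most $1/(2N)$. Put $\kappa=1/(8pN^2)$.

Form successive vectors $y_n$, each consisting, from left to right, of $p$ copies of $\kappa v$, a unit vector $e_{n'}$ of colour $i(n)$, and $p$ more copies of $\kappa v$. Then $\nu(y_n-e_{n'})\le1/(2N)$. The blocked norm $\hat\nu(z)=\nu(\sum z_ny_n)$ is realized by $X$. It satisfies $\hat\nu(e_n)\le2$ and, by suppression, $\hat\nu(1_F)\ge A$ for all transversals. We claim that
$$\hat\nu(z+se_n)\le\hat\nu(z)+|s|/N\quad\text{if } z\ne0,\ z_n=0,\ |s|\le\kappa\min_{j\in\operatorname{supp}z}|z_j|. \tag{3.9}$$

Let $Z=\sum z_jy_j$, and let $l$ be an element of $\operatorname{supp}z$ nearest to $n$. Let $v'$ be one of the copies of $v$ used in $y_n$, and put $Z'=Z+\kappa z_lv'$. In $Z'$ there are $p+1$ copies of $\kappa z_lv$ with no other nonzero coordinates between them. Deleting any one of them leaves a vector of norm $\nu(Z)$. Averaging over the $p+1$ deletions gives
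$$\nu(Z')\le\nu(Z)+\kappa|z_l|/(2N).$$
Since $v'$ has coordinates of colour $i(n)$ with both signs, suppression shows that $\nu(Z\pm\kappa z_le_{n'})\le\nu(Z')$. By convexity, $\nu(Z+se_{n'})\le\nu(Z)+|s|/(2N)$ for $|s|\le\kappa|z_l|$. Adding $s(y_n-e_{n'})$ proves (3.9).

*Step 3. The norm $\hat\nu$ is $N$-flat.* Given $M\ge1$, put $\alpha=\kappa/(2NM)$, $q=\lceil1/\alpha\rceil$ and $\beta=\alpha^q$. Let $\phi$ be a support functional of $z$ for $\hat\nu$, with $\|\phi\|_1\le M$. We may assume that $\|z\|_\infty=1$.

On one of the $q$ disjoint sets $\{n:\alpha^{j+1}<|z_n|\le\alpha^j\}$, $1\le j\le q$, the sum of the $|\phi_n|$ is at most $\alpha M$. For this $j$, put $s=\alpha^j$, and let $w\ne0$ be the restriction of $z$ to $\{n:|z_n|>s\}$. Then $\phi(z-w)\le2\alpha Ms=\kappa s/N$, and so
$$\hat\nu(w)\le\hat\nu(z)\le\phi(w)+\kappa s/N.$$
If $|z_n|\le\beta$, then $w_n=0$, and (3.9) gives
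$$\phi(w)+\kappa s|\phi_n|\le\hat\nu(w)+\kappa s/N\le\phi(w)+2\kappa s/N.$$
Hence $|\phi_n|\le2/N$. □

*Proof of Theorem 3.1.* Part (i) is Proposition 3.2. Suppose that $X$ is not asymptotic-$c_0$. Parts (ii) and (iii) follow from the three cases below.

*Case 1.* If $X$ contains $\ell_1$, apply Proposition 3.3.

*Case 2.* Suppose that $X$ does not contain $\ell_1$ and has the weak Banach–Saks property. The sequences given by Lemma 2.3 are thin by Lemma 2.4(ii), so Proposition 3.5 applies.

*Case 3.* Suppose that $X$ fails the weak Banach–Saks property. We construct an (E)-deficient equivalent norm. Consider the suppressive norm
$$\nu(z)=\max_{0<\#F<\infty}(1+1/\#F)\|P_Fz\|_1.$$
It satisfies $\nu(e_n)=2$ and $\nu(1_F)\ge\#F$. We check that it is $N$-flat for every $N$.

A support functional $\phi$ of $z$ is a convex combination of the functionals $(1+1/\#F)\operatorname{sgn}(z)1_F$, where $F\subset\operatorname{supp}z$ attains the maximum. If $\|\phi\|_1\le M$, the sets with $\#F>MN$ have total weight at most $1/N$. They contribute at most $2/N$ to each $|\phi_n|$. If $F$ attains the maximum and $n\in F$, comparison with $F\setminus\{n\}$ and with singletons gives
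$$|z_n|\ge\|P_Fz\|_1/(\#F)^2\ge\|z\|_\infty/(\#F)^2.$$
Thus $\beta=\frac12(MN)^{-2}$ works.

Take $(f_n)$ from Lemma 2.4(iii). The functionals
$$\sum z_nf_n\mapsto(1+1/\#F)\sum_{n\in F}\pm z_n,\qquad\#F\le\min F,$$
are uniformly bounded. Extend them to $X$ with the same norms, and let $|||x|||$ be the supremum of $\|x\|$ and their values at $x$. This is an equivalent norm. For $Je_n=f_{n+k}$ we have $\nu_k(z)\le|||Jz|||\le\nu(z)$. So the new norm realizes $\nu$, and Proposition 3.4 completes the proof. □

We now show that the renorming in Case 3 cannot be avoided. Let $\mathcal T$ be the Figiel–Johnson space [7]. It is reflexive, its unit vector basis is 1-unconditional, and its norm satisfies
$$\|x\|=\max\{\|x\|_\infty,\|x\|'\},\qquad\|x\|'=\tfrac12\sup\Big\{\sum_{j=1}^n\|P_{E_j}x\|:\ n\le E_1<\dots<E_n\Big\}.$$
Let $b_n$ be the normalized indicator of $(2^n,2^{n+1}]$, and let $X_0$ be the closed span of the $b_n$. Since $\|b_n\|_\infty\le2^{1-n}$, every weakly null sequence in $X_0$ tends to zero in $\|\cdot\|_\infty$.

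**Theorem 3.6.** *The space $X_0$ is not asymptotic-$c_0$, but it has the (E)-AFPP, and any $\mu<1/9$ is admissible. In particular, the (E)-AFPP is not an isomorphic invariant of separable reflexive spaces.*

*Proof.* Every subspace of finite codimension in $X_0$ contains finitely supported unit vectors with arbitrarily remote supports. Hence $V_l(0)\ge l/2$, and $X_0$ is not asymptotic-$c_0$. The last assertion will follow from Theorem 3.1(iii).

We first prove an inequality in $\mathcal T$. Let $\Lambda$ be the mean of $N$ projections of the form $P_{[1,m]}$. Let $v$ be finitely supported in $[q,\infty)$, and put $u=\Lambda v$. We claim that
$$\|v-u\|\le4\varepsilon,\qquad\text{where }\varepsilon=(1+N/q)\|v\|-\|u\|'. \tag{3.10}$$
There are $n\ge q$ and a partition of $[n,\infty)$ into at most $n$ intervals $I$ such that $\frac12\sum\|P_Iu\|\ge\|u\|'$. Refine it to at most $n+N$ intervals, on each of which $\Lambda$ is multiplication by a constant $1-t_I$. The numbers $t_I\in[0,1]$ are nondecreasing from left to right. Retaining the $n$ largest terms shows that $\frac12\sum\|P_Iv\|\le(1+N/n)\|v\|$. Subtracting, we get
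$$\tfrac12\sum_It_I\|P_Iv\|\le\varepsilon.$$
Hence $\|P_{[n,\infty)}(v-u)\|\le2\varepsilon$. If $t$ is the first of the $t_I$, we also have $t\|u\|'\le\varepsilon$. Therefore $\|P_{[1,n)}(v-u)\|\le t\|v\|\le t(\|u\|'+\varepsilon)\le2\varepsilon$, and (3.10) follows.

Now let $T:C\to KC(C)$ satisfy $(E_\mu)$. After scaling, $C\subset B_{X_0}$. Fix $\eta>0$ and $N\ge2/\eta$, and take $S$ from Lemma 2.5. For each $m$ there is $m'>m$ such that
$$dist(P_{[1,m]}y,C)\le\|P_{(m,m']}y\|+\eta,\qquad y\in C. \tag{3.11}$$
Otherwise, choose a violating point for every $m'$, and let $c\in C$ be the weak limit of a subsequence of these points. Weak lower semicontinuity of the norm gives $dist(P_{[1,m]}c,C)\ge\|c-P_{[1,m]}c\|+\eta$, which is absurd.

Choose $N\le m_1<m_2<\cdots$ so that consecutive terms satisfy (3.11), and put $\Lambda_l=\frac1N\sum_{j=l+1}^{l+N}P_{[1,m_j]}$. By the definition of the norm,
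$$dist(\Lambda_ly,C)\le2/N+\eta\le2\eta,\qquad y\in C.$$
The totally bounded set $\Lambda_l(C)$ is therefore covered by finitely many open balls of radius $3\eta$ with centres in $C$. A partition of unity gives a continuous mapping $Q_l$ of $\Lambda_l(C)$ into a polytope in $C$, moving points by at most $3\eta$. By Brouwer's theorem, $Q_l\Lambda_lS$ has a fixed point $x_l$. Put $y_l=Sx_l$.

Passing to a subsequence, assume that $y_l\rightharpoonup p\in C$. Choose finitely supported $v_l$, with supports tending to infinity, such that $\|y_l-p-v_l\|\to0$. Put $u_l=\Lambda_lv_l$. Then $\|u_l\|_\infty\to0$. Since $\Lambda_lp\to p$, we have $\|x_l-p-u_l\|\le3\eta+o(1)$. The compactness of $Tp$ and (2.2) give
$$\|v_l\|\le dist(y_l,Tp)+o(1)\le\|u_l\|'+2\mu r(x_l)+4\eta+o(1).$$
By (3.10), $\|x_l-y_l\|\le8\mu r(x_l)+19\eta+o(1)$. Using (2.2) again, we obtain $(1-9\mu)r(x_l)\le20\eta+o(1)$. As $\eta$ was arbitrary, $\delta(T)=0$ when $\mu<1/9$. □

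## 4. Application

In this section we pass from approximate to exact fixed points. The Banach–Saks property requires every bounded sequence to have a subsequence with convergent arithmetic means. It implies reflexivity. For Opial's condition and for uniform convexity in every direction (UCED), see [10].

**Theorem 4.1.** *Let $X$ be a separable Banach space with the Banach–Saks property, and suppose that $X$ satisfies Opial's condition or is UCED. The following are equivalent, where $C$ ranges over the nonempty closed bounded convex subsets of $X$.*

(i) *For some $\mu>0$, every $T:C\to KC(C)$ satisfying $(E_\mu)$ has a fixed point.*

(ii) *For some $\mu>0$, every continuous $T:C\to C$ satisfying $(E_\mu)$ has a fixed point.*

(iii) *$X$ is asymptotic-$c_0$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.1(ii). Assume (iii), and let $\mu<1/(32a(X)+1)$. By Proposition 3.2 and reflexivity, there is a weakly convergent sequence $(x_n)$ with $r(x_n)\to0$. Under either geometric hypothesis, $\psi(x)=\lim_{n,\mathcal U}\|x_n-x\|$ has a unique minimizer $p$ in $C$. Condition $(E_\mu)$ gives $q_n\in Tp$ with
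$$\|x_n-q_n\|\le(1+\mu)r(x_n)+\|x_n-p\|.$$
Since $Tp$ is compact, $q=\lim_{n,\mathcal U}q_n$ exists in norm and belongs to $Tp$. Then $\psi(q)\le\psi(p)$, so $p=q\in Tp$. □

In the implication (iii)⇒(i), the Banach–Saks property was used only through reflexivity. Every separable space has an equivalent UCED norm [21]. Hence Tsirelson's original space, with such a norm, is an infinite-dimensional space in which (i) holds. In the classical setting of Browder's theorem the opposite happens.

**Corollary 4.2.** *If a Banach space is not (E)-deficient, then it does not contain $\ell_1$, and every spreading model of a normalized weakly null sequence in it is equivalent to the basis of $c_0$ or of $\ell_1$. In particular, every infinite-dimensional uniformly convex space is (E)-deficient.*

*Proof.* The first assertion is Proposition 3.3. If a normalized weakly null sequence generates a spreading model of neither kind, use it for every $(x^i_n)_n$. By Lemma 2.4(i), it is thin and (2.1) holds, so Proposition 3.5 applies. An infinite-dimensional uniformly convex space contains a normalized weakly null sequence, and all its spreading models are uniformly convex. □

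The values in [20] need not be convex. For existence, convexity cannot be dropped even in the plane.

**Example 4.3.** Let $C$ be the closed Euclidean unit disc, $P_C$ the metric projection, and $\mu>0$. The mapping
$$F(x)=\{v:\|v\|=1,\ \langle v,x\rangle\le1/2\}$$
is uniformly continuous on $C$. Choose $d>0$ such that $\mathfrak h(F(x),F(y))\le\mu/2$ when $\|x-y\|\le d$. Put $t=\min(1/10,\mu d/4)$ and $Tx=P_C(x+tF(x))$. The values of $T$ are compact.

Let $v\in F(x)$. If $x+tv\notin C$, then $\|x\|>0.9$ and $|\langle v,x\rangle|\le1/2$, so the component of $v$ orthogonal to $x$ has length greater than $0.8$. It follows that $r(x)\ge t/2$ for all $x$.

Moreover, either $v\in F(y)$, or else $-v\in F(y)$ and $\langle v,x-y\rangle<0$. Hence $\mathfrak h(Tx,Ty)^2\le\|x-y\|^2+4t^2$. Using this when $\|x-y\|>d$, and the choice of $d$ otherwise, we get $\mathfrak h(Tx,Ty)\le\|x-y\|+\mu t/2$. Thus $T$ satisfies $(E_\mu)$ and $\delta(T)>0$.

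*Remark 4.4.* By Corollary 4.2, the assumption in [20, Theorem 3.1] that a solution exists cannot be replaced by boundedness of $C$ and smallness of $\mu$, even for one continuous single valued mapping and the zero bifunction. In asymptotic-$c_0$ spaces, Proposition 3.2 supplies the approximate fixed point sequence assumed in [9], for mappings satisfying $(E_\mu)$ with small $\mu$. For spaces which neither contain $\ell_1$ nor have the weak Banach–Saks property, Theorem 3.6 shows that the answer can depend on the norm. We have not determined which norms on these spaces have the (E)-AFPP.
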